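# A Trade-off Between Noise Anisotropy and Forward Passes in Local Intrinsic Dimension Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoising score matching (DSM) loss estimates the local intrinsic dimension (LID) $d$ of a data point in $\mathbb R^n$ from forward passes alone. With an exact denoiser and small noise, its mean squared error after $m$ passes is $2d/m$. We determine how much any other use of a denoiser can improve on this. With isotropic noise, the best possible error is asymptotically $2d(n-d)/(nm)$, so there is almost no room.

Changing the shape of the noise does help. Suppose that each pass may use a new noise covariance whose principal standard deviations differ by a factor of at most $\rho$. For $d\le n/2$, estimating the LID to within $\Delta$ then takes $\Theta(\min\{d,\sqrt{dn}/\rho\}/\Delta^2)$ passes, up to an additive $O(\log\log n)$. The lower bound holds for all adaptive algorithms in exact arithmetic, and a corrected DSM loss attains it. If one covariance must be chosen in advance, the worst-case gain over isotropic noise falls from order $\rho$ to order $\log\rho$.

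## 1 Introduction

A diffusion model trained near a manifold learns to remove the noise that is normal to the manifold, and it cannot remove the noise that is tangent to it. Several LID estimators rest on this fact [1, 2, 3, 4]. Each evaluates a large network several times per data point, so its cost is measured in network passes.

Yeats et al. [1] proposed the DSM loss itself as the estimator. It needs no gradients, and their benchmark uses only eight noise samples. By comparison, the normal bundle method [2] and the error bundle method [1] need one sample for each dimension that they count. The price is sampling error: the loss needs on the order of $d$ passes before rounding it gives the integer $d$.

There are two ways to try to lower this price. One is to choose the inputs adaptively and process the outputs more cleverly. The other is to change the noise. The argument of [1] applies to any noise covariance, because whitening the noise preserves the dimension of the manifold. We give tight bounds for both:

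- We prove a lower bound for every algorithm that adaptively chooses its inputs and its noise covariances. This is the main result.
- We match it, up to constants and $\log\log n$ extra passes, with a corrected DSM loss. For $\rho\ge n/2$, this estimator finds the exact LID in $O(\log\log n)$ passes, where isotropic noise needs $\Omega(n)$ in the worst case.
- We find the sharp constant for isotropic noise and the sharp order for a single noise covariance.

The table gives the optimal mean squared error (MSE) after $m$ passes, in the worst case over all dimensions. Throughout, $c$ and $C$ are positive absolute constants.

| Noise | Optimal MSE | Range |
|---|---|---|
| Isotropic | $(1+o(1))\,n/(2m)$ | $m=o(n)$ |
| One covariance, ratio $\rho\ge2$ | $\Theta(n/(m\log\rho))$ | $m\le cn/\log\rho$ |
| Adaptive covariances, ratio $\rho$ | $\Theta(n/(m\rho))$ | $2\lceil\log_2\log_2 n\rceil\le m\le cn/\rho$ |

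## 2 Background and Related Work

**Denoising and LID.** The optimal denoiser and the score determine each other [5]. Wu and Verdú [6] related the small-noise denoising error to dimension. Other score-based LID estimators use the rank of sampled scores [2], the divergence of the score (FLIPD [3, 7]), or a filtered trace of its Jacobian (LHSD [4]). Osada [4] computes the probe variance $2d$ for LHSD. Seo et al. [8] prove minimax bounds for FLIPD in terms of the number of training points. We take the denoiser as given and count evaluations, as Xun and Price [9] do for sampling.

**Anisotropic Noise.** Diffusion models have been trained with a fixed non-isotropic covariance [10] and with separate noise levels for different parts of the input [11]. These motivate our fixed and adaptive settings.

**Matrix-Vector Queries.** For flat data and isotropic noise, the denoiser is an orthogonal projection, and the DSM loss is the Girard–Hutchinson estimator of its trace [12, 13]. Wimmer et al. [14] study optimal trace estimation from quadratic-form queries, and Sun et al. [15] study rank testing from matrix-vector products. The closest earlier result is that of Swartworth and Woodruff [16, Appendix A], who prove an adaptive lower bound for distinguishing random orthogonal projections of ranks $r$ and $r+2$. The hardness of the isotropic case is due to this line of work; what we add there is the constant.

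Those proofs use rotational invariance to remove adaptivity. That step fails for anisotropic noise, where the table shows that adaptivity has a large effect. One can approximate an anisotropic pass by $O(\rho\log(\rho/\eta))$ isotropic passes of an iterative solver, to accuracy $\eta$. This loses a logarithm and does not cover exact answers. We instead compute the likelihood of an arbitrary adaptive transcript.

## 3 The Pass Complexity of LID Estimation

We work in the limit described by the High-Resolution Assumption of [1], with the data point at the origin.

**Definition 3.1 (Passes).** Let $T\subset\mathbb R^n$ be an unknown subspace. A *pass* submits a covariance $\Sigma\succ0$ and a vector $v$, and receives
$$D_T(\Sigma,v)=\arg\min_{z\in T}\,(v-z)^\top\Sigma^{-1}(v-z).$$
Its *noise ratio* is $\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)}$. An algorithm makes passes and outputs an estimate $\hat d$ of $\dim T$. It may be randomized and adaptive, and may perform any measurable computation.

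**Proposition 3.2 (Passes and Optimal Denoisers).** The following hold (proof in Appendix A.1).

1. *Suppose that, near $x$, the data have a continuous positive density on a $C^1$ embedded submanifold with tangent space $T$ at $x$. Then, for $\epsilon\sim\mathcal N(0,I)$,*
$$\lim_{\sigma\to0}\sigma^{-1}\,\mathbb E\big[X-x\mid X+\sigma\Sigma^{1/2}\epsilon=x+\sigma v\big]=D_T(\Sigma,v).$$
2. *For centered isotropic Gaussian data on $T$ and any finite noise covariance, an evaluation of the optimal denoiser can be simulated by one pass with no larger noise ratio. So can a product with its Jacobian or transposed Jacobian.*

By part 1, our upper bounds apply to curved manifolds as $\sigma\to0$. By part 2, our lower bounds already hold for Gaussian data at finite noise, and they cover backward passes.

For the input $v=\Sigma^{1/2}\epsilon$, the predicted noise is $\hat\epsilon=\Sigma^{-1/2}(v-D_T(\Sigma,v))$. Hence
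$$\epsilon-\hat\epsilon=P\epsilon,\qquad P=\text{the orthogonal projection onto }\Sigma^{-1/2}T. \tag{1}$$
If $\dim T=d$, the DSM loss $\|\epsilon-\hat\epsilon\|^2$ has mean $d$ and variance $2d$ for every $\Sigma$. The best possible variance per pass is governed instead by
$$V=V(n,d,\rho):=\min\Big\{d,\ n-d,\ \frac{\sqrt{d(n-d)}}{\rho}\Big\}.$$

**Theorem 3.3 (Lower Bound for All Estimators).** *Let $m\ge1$ and $h\ne0$ be integers with $mh^2\le cV$. Let $T$ be a uniformly random subspace of dimension $d$ or $d+h$, each with probability $1/2$. Every algorithm making $m$ passes of noise ratio at most $\rho$ satisfies*
$$\Pr\big(|\hat d-\dim T|\ge|h|/2\big)\ge3/8 .$$
*In particular, if $m\le cV$, its MSE is $\Omega(V/m)$ for some $T$ with $|\dim T-d|\le\sqrt V$* (proof in Appendices A.2–A.4).

The matching estimator corrects a guess $\ell\in\{0,\dots,n\}$. Draw a uniformly random $\ell$-dimensional subspace $L$, with orthogonal projection $P_L$. Shrink the noise on $L$ by setting $\Sigma^{1/2}=\rho^{-1}P_L+P_{L^\perp}$. With $\epsilon\sim\mathcal N(0,I)$, one pass gives the *corrected loss*
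$$X_\ell=\ell+\|\epsilon-\hat\epsilon\|^2-\|P_L\epsilon\|^2. \tag{2}$$
At $\ell=0$ this is the estimator of [1]. Whitening pulls $T$ toward $L$, so the last two terms nearly cancel when $\ell$ is close to $d$.

**Theorem 3.4 (Tightness).** *Let $n\ge2$. Start with $\ell=0$, and replace $\ell$ by the element of $\{0,\dots,n\}$ nearest to a fresh $X_\ell$, a total of $\lceil\log_2\log_2n\rceil$ times. Then output the mean of $k$ fresh copies of $X_\ell$. For every $T$ of dimension $d$,*
$$\mathbb E(\hat d-d)^2\le 20(1+V)/k$$
(proof in Appendix A.5).

The error of the guess shrinks to about its square root in each round, as in interpolation search [17].

**Corollary 3.5 (Pass Complexity).** *Let $1\le d\le n/2$ and $\Delta\ge1/2$. Let $Q$ be the least positive number of passes of noise ratio at most $\rho$ that achieves $|\hat d-\dim T|<\Delta$ with probability at least $2/3$ whenever $\dim T\le d$. Then*
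$$\frac{cV}{\Delta^2}\le Q\le\Big\lceil\frac{60(1+V)}{\Delta^2}\Big\rceil+\lceil\log_2\log_2n\rceil .$$

The lower bound is Theorem 3.3 with $h=-\lceil2\Delta\rceil$. The upper bound follows from Theorem 3.4 and Chebyshev's inequality, since $V$ increases with $d$ on $[0,n/2]$.

**Remark 3.6 (A Threshold for Low-Dimensional Data).** For $d\le n/2$, $V$ has order $\min\{d,\sqrt{dn}/\rho\}$. Anisotropy therefore gains at most a constant factor until $\rho$ reaches $\sqrt{n/d}$. Beyond that point the gain is linear in $\rho$.

### 3.1 Connection with the Isotropic Denoising Loss and FLIPD

For $\rho=1$ the constant can be found exactly.

**Theorem 3.7 (Isotropic Noise).** *Let $\delta=\min\{d,n-d\}$, let $m\ge1$, and suppose $m/\delta\to0$. For every algorithm making $m$ isotropic passes, some $T$ with $|\dim T-d|\le\delta^{2/3}$ has*
$$\mathbb E(\hat d-\dim T)^2\ge(1-o(1))\,\frac{2d(n-d)}{nm}.$$
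*The mean of $m$ independent copies of $n\|\epsilon-\hat\epsilon\|^2/\|\epsilon\|^2$ has MSE $2d(n-d)/((n+2)m)$ for every $T$ of dimension $d$* (proof in Appendix A.6).

The estimator of [1] is thus asymptotically optimal when $d=o(n)$. Girard's normalization by $\|\epsilon\|^2$ [12] makes it so for all $d$. No adaptive variant of FLIPD, LHSD or the bundle methods can have a smaller leading constant in this range.

### 3.2 Connection with Models Trained on One Covariance

A model trained with one noise shape cannot follow a guess. Call an algorithm *single-covariance* if it chooses $\Sigma$, possibly at random, before the first pass and uses it throughout. Its inputs $v$ may still be adaptive.

**Theorem 3.8 (One Covariance).** *Let $\rho\ge2$* (proof in Appendix A.7).

1. *Let $\Sigma^{-1/2}=\operatorname{diag}(e^{u_1},\dots,e^{u_n})$, with the $u_i$ independent and uniform on $[0,\log\rho]$. The mean of $\|\epsilon-\hat\epsilon\|^2$ over $m$ independent uniform vectors $\epsilon\in\{\pm1\}^n$ has MSE at most $n/(m\log\rho)$ for every $T$.*
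2. *If $1\le m\le cn/\log\rho$, every single-covariance algorithm with $m$ passes of noise ratio at most $\rho$ has MSE at least $cn/(m\log\rho)$ for some $T$.*

For example, one pass gives the exact LID with probability at least $2/3$ if $\rho=e^{12n}$.

### 3.3 Connection with Newton's Inequalities

Write $B|E$ for the restriction of a quadratic form $B$ to a subspace $E$. Up to elementary factors, the likelihood of a transcript turns out to be
$$F(k)=\mathbb E\prod_{j=1}^m\det(B_j|E),$$
where $E$ is a uniformly random $k$-dimensional subspace of $\mathbb R^N$. Here $k=d-m$, $N=n-2m$, and the $B_j$ are Schur complements formed from the inverse noise covariances.

For $m=1$, $F(k)$ is a normalized elementary symmetric polynomial of the eigenvalues, and Newton's inequality says that $F(k-1)^2\ge F(k-2)F(k)$. Theorem 3.3 follows from a reverse inequality for many matrices, which need not commute.

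**Proposition 3.9 (Reverse Newton Inequality).** *Let $B_1,\dots,B_m\succ0$ have condition numbers at most $\rho^2$, and put $R=V(N,k,\rho)$. If $1\le m\le cR$, then*
$$F(k-1)^2\le e^{Cm/R}\,F(k-2)\,F(k)$$
(proof in Appendix A.3).

In other words, no transcript has a likelihood that is sharply peaked in the dimension.

## 4 Discussion

**Size of the Sampling Error.** The Stable Diffusion 3.5 latents in [1] have $n=16384$. At $d=n/2$ and $m=8$, the DSM loss has standard deviation about $45$. The leading term in Theorem 3.7 corresponds to $32$, so a much larger improvement requires different noise.

**Limitations.** The upper bounds assume an exact denoiser in the small-noise limit. We have not tested them on trained networks. Theorem 3.4 needs a model that accepts randomly rotated covariances. In real data, thickness bounds the smallest useful noise scale and curvature bounds the largest, which caps $\rho$.

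The lower bounds do not cover methods that read the network weights, use the training set, or query the density itself, as LIDL [18] does. We do not know whether the additive $\log\log n$ term is necessary.

## 5 Conclusion

For low-dimensional data and isotropic noise, the DSM loss makes asymptotically optimal use of each forward pass. Substantial savings require anisotropic noise. In the worst case over dimensions, a noise ratio $\rho$ saves a factor of order $\log\rho$ when the covariance is fixed, and of order $\rho$ when it is chosen adaptively.

## References

[1] E. Yeats, A. Jacobson, D. Hannan, Y. Jia, T. Doster, H. Kvinge, S. Mahan. A connection between score matching and local intrinsic dimension. arXiv:2510.12975, 2025.

[2] J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. ICML, 2024.

[3] H. Kamkari, B. Ross, R. Hosseinzadeh, J. Cresswell, G. Loaiza-Ganem. A geometric view of data complexity: efficient local intrinsic dimension estimation with diffusion models. NeurIPS, 2024.

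[4] G. Osada. Local Hessian spectral filtering for robust intrinsic dimension estimation. ICML, 2026.

[5] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

[6] Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory*, 2011.

[7] K. K. Leung, R. Hosseinzadeh, G. Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. *TMLR*, 2025.

[8] J. Seo, W. Jeong, J. Kim. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker–Planck equation. arXiv:2609.04822, 2026.

[9] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[10] V. Voleti, C. Pal, A. Oberman. Score-based denoising diffusion with non-isotropic Gaussian noise models. 2022.

[11] B. Chen et al. Diffusion forcing: next-token prediction meets full-sequence diffusion. NeurIPS, 2024.

[12] D. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numer. Math.*, 1989.

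[13] M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Statist. Simul. Comput.*, 1989.

[14] K. Wimmer, Y. Wu, P. Zhang. Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112, 2014.

[15] X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.

[16] W. Swartworth, D. Woodruff. Optimal eigenvalue approximation via sketching. arXiv:2304.09281, 2023.

[17] Y. Perl, A. Itai, H. Avni. Interpolation search: a log log N search. *Commun. ACM*, 1978.

[18] P. Tempczyk et al. LIDL: local intrinsic dimension estimation using approximate likelihood. ICML, 2022.

[19] Y. Chikuse. The matrix angular central Gaussian distribution. *J. Multivariate Anal.*, 1990.

[20] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

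[22] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[23] R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.

## A Proofs

We use the following notation.

- $B=\Sigma^{-1}$ is the precision matrix of a pass.
- $B/E$ is the Schur complement, the form on $E^\perp$ given by $y\mapsto\min_{z\in E}(y-z)^\top B(y-z)$.
- $E'\ominus E=E'\cap E^\perp$ for $E\subset E'$.
- $r(A)=\operatorname{tr}A/\|A\|$ is the effective rank.
- A Gaussian matrix has independent standard normal entries.

The eigenvalues of $B|E$ and $B/E$ lie between the extreme eigenvalues of $B$. For $E\subset E'$ and $\Pi=E'\ominus E$, block elimination gives
$$\det(B|E')=\det(B|E)\det\big((B/E)|\Pi\big),\qquad (B|E')^{-1}|\Pi=\big((B/E)|\Pi\big)^{-1}. \tag{3}$$

In all lower bounds, the prior on $T$ does not depend on the algorithm. We may therefore condition on its random seed and assume that it is deterministic.

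### A.1 Proof of Proposition 3.2: Passes and Optimal Denoisers

For part 1, write the manifold near $x$ as $x+y+\phi(y)$, where $y\in T$, $\phi(y)\perp T$ and $\phi(y)=o(\|y\|)$. After substituting $y=\sigma u$, the unnormalized posterior density converges pointwise to a constant times $\exp(-\frac12(v-u)^\top B(v-u))$. It is dominated by a fixed Gaussian function of $u$. Data outside the chart contribute an amount exponentially small in $\sigma^{-2}$ to both the mass and the first moment. By dominated convergence, the rescaled posterior mean tends to the mean of this Gaussian on $T$, which is $D_T(\Sigma,v)$.

Our estimators are continuous in the answers except at rounding ties. Ties have probability zero, since given $L$ the variable $X_\ell$ either equals $\ell$ or has no atoms. After clipping the output to $[0,n]$, their MSE bounds therefore hold in the limit $\sigma\to0$.

For part 2, let the data be $\mathcal N(0,a^2P_T)$. The posterior mean minimizes $(v-z)^\top B(v-z)+a^{-2}\|z\|^2$ over $T$. This is a pass with precision $\tilde B=B+a^{-2}I$ and input $\tilde B^{-1}Bv$, and $\tilde B$ has no larger condition number than $B$. The denoiser is linear, with matrix $MB$ for a symmetric $M$. Its transpose is $B(MB)B^{-1}$, which also takes one pass to apply. ∎

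### A.2 The Likelihood of an Adaptive Transcript

**Lemma A.1 (Removing Known Directions).** *Suppose subspaces $Z\subset T$ and $W\subset T^\perp$ are known. Put $Y=(Z+W)^\perp$ and $T=Z\oplus E$ with $E\subset Y$. A pass to $T$ with precision $B$ is equivalent to a pass to $E$, inside $Y$, with precision $B'=(B/Z)|Y$.*

*Proof.* Replacing $v$ by its $B$-orthogonal projection onto $W^\perp\supset T$ does not change the answer. Let $v'$ be the Euclidean projection of the new $v$ onto $Y$. Write $z=z_0+z'$ with $z_0\in Z$ and $z'\in E$. Minimizing over $z_0$ leaves the objective $(v'-z')^\top B'(v'-z')$. The optimal $z_0$ is an affine function of $z'$ that does not depend on $E$. ∎

**Lemma A.2 (One Pass).** *Fix $B\succ0$ on $\mathbb R^N$ and $v\neq0$. Let $E$ be uniform of dimension $1\le k\le N-1$, let $z=D_E(B^{-1},v)$, and let $w=B(v-z)$. Almost surely $z,w\ne0$, and the joint law of $(z,E)$ is*
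$$\frac{\xi(z)^k\,\det(B|E)}{\mathrm{Beta}(k/2,(N-k)/2)}\ \lambda(dz)\,\gamma_z(dE).$$
*Here $\gamma_z$ is the uniform law on the $k$-dimensional subspaces with $z\in E\subset w^\perp$. The function $\xi>0$ and the measure $\lambda$ do not depend on $k$.*

*Proof.* Let $\gamma_B$ be the law on $k$-dimensional subspaces that is invariant under the isometries of the inner product $B$. It is the law of the span of $k$ independent $\mathcal N(0,B^{-1})$ vectors. By [19],
$$\frac{d\gamma_B}{d\gamma_I}(E)=(\det B)^{k/2}\det(B|E)^{-N/2}. \tag{4}$$

First suppose $E\sim\gamma_B$. Then $z$ is an orthogonal projection in the inner product $B$, so
$$z=tv+\sqrt{t(1-t)}\,\|v\|_B\,\theta .$$
Here $t$ has the beta law with parameters $(k/2,(N-k)/2)$, and $\theta$ is an independent uniform $B$-unit vector that is $B$-orthogonal to $v$. Thus $z$ has law
$$\frac{(t/(1-t))^{k/2}}{\mathrm{Beta}(k/2,(N-k)/2)}\,\lambda_0(dz),$$
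where $\lambda_0$ does not depend on $k$.

Given $z$, the law of $E$ is invariant under the $B$-isometries fixing $z$ and $v$. Write $E=\mathbb Rz\oplus E'$ with $E'\subset Y=\{z,w\}^\perp$, and put $B'=(B/\mathbb Rz)|Y$. Projection along $z$ maps the $B$-orthogonal complement of $\{z,v\}$ isometrically onto $(Y,B')$. Hence, given $z$, the subspace $E'$ has law $\gamma_{B'}$ among the $(k-1)$-dimensional subspaces of the $(N-2)$-dimensional space $Y$.

Now apply (4) twice: once to change the prior from $\gamma_B$ to $\gamma_I$, and once to express $\gamma_{B'}$ in terms of $\gamma_z$. Put $\beta=z^\top Bz/\|z\|^2$, so that $\det(B|E)=\beta\det(B'|E')$ by (3). The product of the two densities is
$$\frac{\det(B|E)^{N/2}}{(\det B)^{k/2}}\cdot\frac{(\det B')^{(k-1)/2}}{\det(B'|E')^{(N-2)/2}}
=\Big(\frac{\det B'}{\det B}\Big)^{k/2}\frac{\beta^{(N-2)/2}}{(\det B')^{1/2}}\ \det(B|E).$$
Absorb the $k$th powers into $\xi^k$, and the other functions of $z$ into $\lambda$. ∎

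**Lemma A.3 (Transcript Likelihood).** *Fix a deterministic algorithm making $m$ passes of noise ratio at most $\rho$. Let $T$ be uniform of dimension $d\in[m,n-m]$. The output is a function of a transcript $\tau$ whose density, with respect to a measure not depending on $d$, is*
$$f_d(\tau)=a_d\,\xi(\tau)^d\,F_\tau(d-m),\qquad a_d=\prod_{j=0}^{m-1}\mathrm{Beta}\Big(\frac{d-j}2,\frac{n-d-j}2\Big)^{-1}.$$
*Here $F_\tau$ is the function of Section 3.3 for $m$ forms on a space of dimension $n-2m$. These forms depend only on $\tau$ and have condition numbers at most $\rho^2$.*

*Proof.* Start with $Z=W=\{0\}$. Use Lemma A.1 to reduce each pass to a pair $(B',v')$ on $Y$. If $v'=0$, the answer is known in advance, and we let the algorithm make and ignore a pass with $v'\ne0$ instead. On receiving the reduced answer $z'$, add $z'$ to $Z$ and $B'(v'-z')$ to $W$. The normal equations show that $Z\subset T\subset W^\perp$ continues to hold. Let $\tau$ list the reduced answers.

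We claim that after $j$ passes, $\dim Z=\dim W=j$ almost surely, and $(\tau,T)$ has law
$$a_d^{(j)}\,\xi_j(\tau)^d\prod_{i\le j}\det(B_i|T)\ \Lambda_j(d\tau)\,\gamma_{Z,W}(dT).$$
Here $a_d^{(j)}$ consists of the first $j$ factors of $a_d$, the law $\gamma_{Z,W}$ is uniform on $\{Z\subset T\subset W^\perp\}$, and $\xi_j,\Lambda_j$ do not depend on $d$.

This is clear for $j=0$. For the next pass, apply Lemma A.2 to $E=T\ominus Z$ under $\gamma_{Z,W}$, with $k=d-j$ and $N=n-2j$. The earlier determinants are carried along as part of the integrand. The new determinant is $\det(B'|E)=\det(B_{j+1}|T)/\det(B_{j+1}|Z)$. Its denominator and the factor $\xi^{-j}$ are absorbed into $\Lambda_{j+1}$, which proves the claim.

After $m$ passes, integrate over $T$ and apply (3). The forms in $F_\tau$ are $(B_i/Z)|Y$. ∎

### A.3 Proof of Proposition 3.9: Reverse Newton Inequality

For a positive definite $2\times2$ matrix $H$ with eigenvalues proportional to $1\pm\omega$, where $0\le\omega<1$, define
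$$\chi(H)=\frac{(\operatorname{tr}H)^2}{4\det H}=\frac{\operatorname{tr}H\,\operatorname{tr}H^{-1}}4=\frac1{1-\omega^2}.$$
This is the reciprocal of the classical sphericity statistic. Note that $\chi(H)=\chi(H^{-1})\ge1$.

**Lemma A.4 (Random Planes).** *Let $A\succ0$ on $\mathbb R^s$, let $r=r(A)$, and let $H=A|\Pi$ for a uniformly random plane $\Pi$. For $q,t\ge1$:*

*(a) If $r\ge16q$, then $\mathbb E\chi(H)^q\le1+5q/r$.*

*(b) $\|\operatorname{tr}H\|_{L^q}\le C(\operatorname{tr}A+q\|A\|)/s$.*

*(c) If $16\,t\,r\le s$, then $\Pr(\chi(H)\ge t)\ge\frac12e^{-8\,t\,r}$.*

*Proof.* (a) Let $G$ be an $s\times2$ Gaussian matrix with polar decomposition $G=UM$. The factors are independent, $U$ spans a uniform plane, and $\hat H:=G^\top AG=MHM$. The law of $M^2$ is invariant under conjugation by rotations. Averaging over these rotations, Jensen's inequality gives
$$\operatorname{avg}\,(\operatorname{tr}HM^2)^{2q}\ge\big(\tfrac12\operatorname{tr}H\operatorname{tr}M^2\big)^{2q}\ge(\operatorname{tr}H)^{2q}(\det M^2)^q.$$
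Hence $\mathbb E\chi(H)^q\le\mathbb E\chi(\hat H)^q$.

Scale $A$ to have trace $p=\lfloor r\rfloor$. Then $\|A\|\le1$, so $A$ is a convex combination of orthogonal projections of rank $p$. Consequently $\hat H$ is a convex combination of matrices, each distributed as a $2\times2$ Wishart matrix $X$ with $p$ degrees of freedom.

The functions $1/\operatorname{tr}H$ and $\operatorname{tr}H\cdot(\chi(H)^q-1)^2$ are convex. Indeed, the second is the perspective of a convex increasing function of the norm of the traceless part of $H$. By Cauchy–Schwarz and convexity,
$$\big(\mathbb E\chi(\hat H)^q-1\big)^2\le\mathbb E\Big[\frac1{\operatorname{tr}X}\Big]\ \mathbb E\big[\operatorname{tr}X\,(\chi(X)^q-1)^2\big].$$

The eigenvalues of $X$ have density proportional to $(\lambda_1\lambda_2)^{(p-3)/2}|\lambda_1-\lambda_2|e^{-(\lambda_1+\lambda_2)/2}$. So $\operatorname{tr}X$ is chi-squared with $2p$ degrees of freedom and independent of $\chi(X)$. Also $\Pr(\chi(X)\ge t)=t^{-\alpha}$ with $\alpha=(p-1)/2$. The right side above therefore equals
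$$\frac p{p-1}\cdot\frac{2q^2}{(\alpha-q)(\alpha-2q)}\le\frac{25q^2}{r^2},$$
since $p\ge16$ and $\alpha-2q\ge5r/16$.

(b) The trace is a sum of two terms $u^\top Au$ with $u$ uniform on the sphere. For a Gaussian vector $g$, independence of length and direction gives $\|u^\top Au\|_{L^q}\le\|g^\top Ag\|_{L^q}/s$. Gaussian concentration for $\|A^{1/2}g\|$ bounds the numerator by $(\sqrt{\operatorname{tr}A}+C\sqrt{q\|A\|})^2$.

(c) Scale so that $\|A\|=1$, and let $e$ be a top unit eigenvector. Then $\lambda_{\max}(H)\ge\|P_\Pi e\|^2$, and for $a\le1/2$,
$$\Pr(\|P_\Pi e\|^2\ge a)=(1-a)^{(s-2)/2}\ge e^{-as}.$$
The line $\Pi\cap e^\perp$ is uniform in $e^\perp$ and independent of $\|P_\Pi e\|$. A unit vector $u$ on it satisfies $\lambda_{\min}(H)\le u^\top Au$ and $\mathbb E\,u^\top Au\le r/s$. So $u^\top Au\le2r/s$ with probability at least $1/2$. Take $a=8\,t\,r/s$ and use $\chi\ge\lambda_{\max}/(4\lambda_{\min})$. ∎

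*Proof of Proposition 3.9.* The inequality is unchanged by scaling each $B_j$, so assume that all their eigenvalues lie in $[1/\rho,\rho]$. Since $m\ge1$, we have $R\ge1/c$, which we may take to be large.

Consider pairs $E_-\subset E$ of dimensions $k-2$ and $k$, and put $\Pi=E\ominus E_-$. Let $\nu$ be the probability measure with density $\prod_j\det(B_j|E)/F(k)$ relative to the uniform law on such pairs. Define
$$A_j=(B_j|E)^{-1},\qquad S_j=B_j/E_-,\qquad\chi_j=\chi(A_j|\Pi)=\chi(S_j|\Pi).$$
The last equality holds because the two restrictions are inverses of each other, by (3). Both $A_j$ and $S_j$ have norm at most $\rho$. They act on spaces of dimensions $k$ and $N'=N-k+2$.

**1. Reduction to a moment of $\chi_j$.** Let $E_-$ be uniform, and let $u,u'$ be independent uniform unit vectors in $E_-^\perp$. By (3),
$$F(k-1)=\mathbb E\prod_j\det(B_j|E_-)\,u^\top S_ju.$$
Cauchy–Schwarz in $E_-$ gives
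$$F(k-1)^2\le F(k-2)\ \mathbb E\prod_j\det(B_j|E_-)\,(u^\top S_ju)(u'^\top S_ju').$$

The plane $\Pi=\operatorname{span}(u,u')$ is uniform in $E_-^\perp$, and $(E_-,\Pi)$ is independent of $\zeta=|\langle u,u'\rangle|$. On $\Pi$, the matrix $\Gamma=uu^\top+u'u'^\top$ has eigenvalues $1\pm\zeta$. For $H=S_j|\Pi$ we therefore have
$$(u^\top Hu)(u'^\top Hu')\le\tfrac14(\operatorname{tr}H\Gamma)^2\le\tfrac14(\operatorname{tr}H)^2(1+\omega\zeta)^2\le\det H\cdot\chi_j^2\,e^{\zeta^2}.$$
The last step uses $(1+\omega\zeta)^2\le(1+\omega^2)(1+\zeta^2)$ and $1+\omega^2\le\chi_j$.

The even moments of $\zeta$ are at most those of $\mathcal N(0,1/N')$. Hence $\mathbb Ee^{m\zeta^2}\le(1-2m/N')^{-1/2}\le e^{Cm/R}$. By (3) and Hölder's inequality,
$$F(k-1)^2\le e^{Cm/R}\,F(k-2)F(k)\,\max_j\mathbb E_\nu\chi_j^{2m}.$$
Fix $j$ and drop it from the notation. It remains to prove
$$\mathbb E_\nu\chi^{2m}\le1+Cm/R. \tag{5}$$

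**2. The two conditional laws of $\Pi$.** Under $\nu$, given $E$, the plane $\Pi$ is uniform in $E$. Given $E_-$, its density relative to a uniform plane in $E_-^\perp$ is proportional to $p(\Pi)=\prod_i\det(S_i|\Pi)$.

Let $G$ be an $N'\times2$ Gaussian matrix with span $\Pi$. Then
$$\hat p(G):=\prod_i\det(G^\top S_iG)=p(\Pi)\det(G^\top G)^m$$
is a polynomial of degree $4m$. Gaussian hypercontractivity [20, Chapter 5] states that $\|f\|_4\le3^{D/2}\|f\|_2$ for polynomials of degree $D$. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it gives $\|\hat p\|_2\le81^m\|\hat p\|_1$.

Since $\Pi$ and $G^\top G$ are independent, also $\|p\|_2\le81^m\|p\|_1$. By Cauchy–Schwarz, every $\Phi\ge0$ satisfies
$$\mathbb E_\nu[\Phi\mid E_-]\le81^m\,\mathbb E_{\rm unif}[\Phi^2\mid E_-]^{1/2}. \tag{6}$$

**3. A crude bound on a high moment.** Put $q=R/32$; we may assume $q\ge4m$. We split into three events that cover all cases.

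- If $\operatorname{tr}A\ge\rho R$, then $r(A)\ge R$. Conditioning on $E$ and using Lemma A.4(a), this event contributes at most $2$ to $\mathbb E_\nu\chi^q$.
- If $\operatorname{tr}S\ge\rho R$, then $r(S)\ge R$. Conditioning on $E_-$, and using (6) and Lemma A.4(a) with exponent $2q$, this event contributes at most $2\cdot81^m$.
- If both traces are below $\rho R$, use $\chi\le\operatorname{tr}(A|\Pi)\operatorname{tr}(S|\Pi)$. By Cauchy–Schwarz, Lemma A.4(b) and (6), the contribution is at most
$$\mathbb E_\nu\big[\operatorname{tr}(A|\Pi)^{2q};\operatorname{tr}A<\rho R\big]^{1/2}\ \mathbb E_\nu\big[\operatorname{tr}(S|\Pi)^{2q};\operatorname{tr}S<\rho R\big]^{1/2}\le9^m\Big(\frac{C\rho^2R^2}{kN'}\Big)^q.$$

By definition, $\rho^2R^2\le k(N-k)$. So there is an absolute constant $C_0\ge1$ with
$$\mathbb E_\nu\chi^q\le C_0^q. \tag{7}$$

**4. From the crude bound to the sharp one.** Put $t=e^2C_0$, and let $\Omega$ be the event $r(A)<q/(8t)$, which depends only on $E$. On $\Omega$ we have $16\,t\,r(A)\le2q\le k$. So Lemma A.4(c) gives $\mathbb E_\nu[\chi^q\mid E]\ge\frac12t^qe^{-q}$ there. Comparing with (7) yields $\nu(\Omega)\le2e^{-q}$.

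By Cauchy–Schwarz, Jensen's inequality and (7), for sufficiently small $c$,
$$\mathbb E_\nu[\chi^{2m};\Omega]\le C_0^{2m}\sqrt2\,e^{-q/2}\le\sqrt2\,e^{-q/4}\le C/R.$$
Outside $\Omega$ we have $r(A)\ge q/(8t)\ge32m$, again for small $c$. There Lemma A.4(a) gives $\mathbb E_\nu[\chi^{2m}\mid E]\le1+80\,t\,m/q$. Adding the two parts proves (5). ∎

### A.4 Proof of Theorem 3.3: Lower Bound for All Estimators

For small $c$, the hypothesis gives $2|h|+m+1\le\frac12\min\{d,n-d\}$. Let $b$ be an integer between $d$ and $d+2h$.

Log-convexity of the gamma function gives $\Gamma(s-\frac12)\Gamma(s+\frac12)/\Gamma(s)^2\le s/(s-\frac12)$. Applying this to each factor in Lemma A.3 and telescoping,
$$\frac{a_b^2}{a_{b-1}a_{b+1}}\le\frac{b}{b-m}\cdot\frac{n-b}{n-b-m}\le e^{Cm/V}.$$
Proposition 3.9 applies with $N=n-2m$ and $k=b+1-m$, for which $R\ge V/2$. The powers of $\xi(\tau)$ cancel. Thus, for every transcript,
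$$f_b(\tau)^2\le e^\eta f_{b-1}(\tau)f_{b+1}(\tau),\qquad\eta=Cm/V.$$

So $\log f_b(\tau)+\eta b^2/2$ is a convex sequence in this range. It follows that $f_{d+h}^2\le e^{\eta h^2}f_df_{d+2h}$. Since $f_{d+2h}$ is a probability density,
$$\int\frac{f_{d+h}^2}{f_d}\le e^{\eta h^2}.$$

The total variation distance between the two transcript laws is therefore at most $\frac12(e^{\eta h^2}-1)^{1/2}$, which is at most $1/4$ for small $c$. No test between the two dimensions succeeds with probability above $5/8$. An estimate with error below $|h|/2$ identifies the dimension, which proves the first claim. For the second, take $h=\lfloor\sqrt{cV/m}\rfloor$. ∎

### A.5 Proof of Theorem 3.4: Tightness

By (1) and (2), $X_\ell=\ell+\epsilon^\top(P-P_L)\epsilon$. Given $L$, this has mean $d$ and variance $2\|P-P_L\|_F^2$.

**1. Variance of one pass.** We claim that
$$\mathbb E(X_\ell-d)^2\le2|\ell-d|+4(1+V). \tag{8}$$
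Replacing $T,L$ by their orthogonal complements replaces $P,P_L$ by $I-P,I-P_L$ and preserves $V$. So assume $\ell\ge d$. Then
$$\|P-P_L\|_F^2=\ell-d+2\operatorname{tr}(PP_{L^\perp}).$$
The last trace is at most $\min\{d,n-\ell\}\le\min\{d,n-d\}$. It remains to bound its mean by $1+\sqrt{d(n-d)}/\rho$, and we may assume $d\ge1$ and $\ell<n$.

By rotational invariance, we may fix $L$ as the span of the first $\ell$ coordinates and let $T$ be the range of an $n\times d$ Gaussian matrix. Call its row blocks $G_1,G_2$, and put $M=G_1^\top G_1$. Then
$$\operatorname{tr}(PP_{L^\perp})=d-\operatorname{tr}\big[M(M+\rho^{-2}G_2^\top G_2)^{-1}\big].$$
This is concave in $G_2^\top G_2$. By Jensen's inequality, its mean is at most $\mathbb Ey$, where
$$\lambda=(n-\ell)/\rho^2,\qquad K=(M+\lambda I)^{-1},\qquad y=\lambda\operatorname{tr}K=d-\operatorname{tr}MK.$$

Gaussian integration by parts in $G_1$ gives
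$$\mathbb E\operatorname{tr}MK=\mathbb E\big[\ell\operatorname{tr}K-\operatorname{tr}(MK)\operatorname{tr}K-\operatorname{tr}MK^2\big].$$
The left side is at most $d$, and $\operatorname{tr}MK^2\le\operatorname{tr}K$. Hence
$$\lambda d\ge\mathbb E[(\ell-d-1+y)y]\ge(\mathbb Ey)^2-\mathbb Ey.$$
So $\mathbb Ey\le1+\sqrt{\lambda d}$, which proves (8).

**2. Iteration.** Let $e_t$ be the mean absolute error of the guess after $t$ rounds. Then $e_0\le n$, and (8) gives
$$e_{t+1}\le\tfrac12+\sqrt{2e_t+4(1+V)}.$$
Since $\frac12+\sqrt{12}<4$, induction gives $e_t\le4\max\{\sqrt{1+V},\,n^{2^{-t}}\}$. After $\lceil\log_2\log_2n\rceil$ rounds, $e_t\le8(1+V)$.

Given the final guess, the last $k$ estimates are independent and unbiased. By (8), their mean has MSE at most $20(1+V)/k$. ∎

### A.6 Proof of Theorem 3.7: Isotropic Noise

With isotropic noise we may take every $B_j=I$. Then $F_\tau=1$ in Lemma A.3, and the posterior on $T$ stays uniform subject to the known directions. The variables $t_0,\dots,t_{m-1}$ from successive uses of Lemma A.2 are independent, with beta laws of parameters $((d-j)/2,(n-d-j)/2)$. They are sufficient for $d$, because $\xi(\tau)=\prod_j(t_j/(1-t_j))^{1/2}$.

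This beta family is defined for real values $b$ of the dimension. Its Fisher information is
$$\frac14\sum_{j=0}^{m-1}\Big[\psi'\Big(\frac{b-j}2\Big)+\psi'\Big(\frac{n-b-j}2\Big)\Big]=(1+o(1))J,\qquad J=\frac{mn}{2d(n-d)},$$
uniformly for $|b-d|\le s:=\lfloor\delta^{2/3}\rfloor$. Here $\psi'(y)\sim1/y$ is the trigamma function. It follows that $\int(\sqrt{f_b}-\sqrt{f_{b+1}})^2\le(1+o(1))J/4$ for consecutive integers in this window.

We finish with a discrete form of the van Trees argument [21]. Give dimension $d+i$ the prior weight $\mu_{d+i}=s^{-1}\cos^2(\pi i/2s)$ for $|i|\le s$. Put $p(b,\tau)=\mu_bf_b(\tau)$ and $p'(b,\tau)=p(b+1,\tau)$. Then
$$\mathcal H^2:=\sum_b\int(\sqrt p-\sqrt{p'})^2\le(1+o(1))\frac J4+\sum_b(\sqrt{\mu_b}-\sqrt{\mu_{b+1}})^2=(1+o(1))\frac J4,$$
since the last sum is $O(s^{-2})$ and $J\ge1/(2\delta)$.

Let $\mathcal R$ be the MSE averaged over this prior, which we may assume is finite. The means of $\varphi=\hat d-b-\frac12$ under $p$ and $p'$ differ by exactly $1$. By Cauchy–Schwarz,
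$$1\le2\mathcal H^2\,(\mathbb E_p\varphi^2+\mathbb E_{p'}\varphi^2)=\mathcal H^2(4\mathcal R+1).$$
Since $J\to0$, we obtain $\mathcal R\ge(1-o(1))/J$.

For the upper bound, $\|P\epsilon\|^2/\|\epsilon\|^2$ has the beta law with parameters $(d/2,(n-d)/2)$. Its mean is $d/n$ and its variance is $2d(n-d)/(n^2(n+2))$. ∎

### A.7 Proof of Theorem 3.8: One Covariance

**1. Upper bound.** The argument is a continuous analogue of the isolation lemma [22]. Given $u$, the estimate $\epsilon^\top P\epsilon$ has mean $\dim T$ and variance
$$2\sum_{i\ne j}P_{ij}^2=\sum_i2P_{ii}(1-P_{ii}).$$
Let $y_i^\top$ be the rows of a basis matrix of $T$. Then
$$P_{ii}=e^{2u_i}y_i^\top\Big(\sum_je^{2u_j}y_jy_j^\top\Big)^{-1}y_i,\qquad\frac{\partial P_{ii}}{\partial u_i}=2P_{ii}(1-P_{ii}).$$
Since $0\le P_{ii}\le1$, this derivative has average at most $1/\log\rho$ over $u_i\in[0,\log\rho]$. Sum over $i$, and use that the $m$ estimates are independent and unbiased given $u$.

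**2. Two standard estimates.** For the lower bound, we hide the dimension in a subspace on which the chosen noise is nearly isotropic. Let $M\succeq0$, and let $G$ be a Gaussian matrix with $p$ columns. We use the $M^*$ bound and the Dvoretzky–Milman theorem [23, Theorems 9.4.2 and 11.3.3], applied to the ellipsoid $\mathcal E=\{M^{1/2}y:\|y\|\le1\}$:

- (i) The expected radius of $\mathcal E\cap\ker G^\top$ is at most $C\sqrt{\operatorname{tr}M/p}$.
- (ii) With probability at least $0.99$, every unit vector $a$ satisfies $\big|\|M^{1/2}Ga\|-\sqrt{\operatorname{tr}M}\big|\le C\sqrt{p\|M\|}$.

**3. The hard distribution.** Put
$$J=\lceil10\log_2(2\rho^2)\rceil,\qquad p=\lfloor n/(2J)\rfloor,\qquad s=\lfloor c_1p\rfloor,$$
with $c_1$ a small absolute constant. Under the hypothesis on $m$, $s$ has order $n/\log\rho$, and $s/m$ may be assumed large.

Let $Z_k$ be the span of the first $k$ of a sequence of independent Gaussian vectors in $\mathbb R^n$. Choose $k$ uniformly from $\{p,2p,\dots,Jp\}$, and put $Y=Z_{k+2s}\ominus Z_k$. Let $T=Z_k\oplus E$, where $E$ is uniform in $Y$ of dimension $s$ or $s+h$, each with probability $1/2$. Here $h=\lfloor c_2\sqrt{s/m}\rfloor\ge1$, with $c_2$ a small absolute constant.

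Reveal $k$, $Z_k$ and $Y$ to the algorithm. By Lemma A.1, each pass is a pass to $E$ with precision $B'=(B/Z_k)|Y$.

**4. The remaining noise is nearly isotropic.** We show that $B'$ has condition number at most $4$ with probability at least $1/2$. Scale $B$ to have eigenvalues in $[1,\rho^2]$, and let $M_i$ be $B/Z_i$ extended by zero on $Z_i$.

The forms $M_i$ decrease with $i$, and $n/2\le\operatorname{tr}M_i\le n\rho^2$ for $i\le n/2$. So the trace can fall by more than half in at most $\log_2(2\rho^2)\le J/10$ of the $J$ blocks. Hence $\operatorname{tr}M_k\ge\frac12\operatorname{tr}M_{k-p}$ with probability at least $0.9$.

Condition on $k$ and $Z_{k-p}$. Write $M=M_{k-p}$, and let $G$ contain the next $p$ Gaussian vectors. By the definition of the Schur complement,
$$M_k=M^{1/2}(I-Q)M^{1/2},$$
where $Q$ is the orthogonal projection onto the range of $M^{1/2}G$. Therefore $\|M_k\|^{1/2}=\|M^{1/2}(I-Q)\|$ is the radius in (i). By Markov's inequality, $\|M_k\|\le C\operatorname{tr}M/p$ with probability at least $0.9$.

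Together these give $r(M_k)\ge cp$ with probability at least $0.8$. Given $Z_k$, the space $Y$ is spanned by a Gaussian matrix $G'$ with $2s$ columns in $Z_k^\perp$. Apply (ii) to $M_k$ and to the identity on $Z_k^\perp$. For small $c_1$, each of $\|M_k^{1/2}G'a\|$ and $\|G'a\|$ varies by a factor of at most $\sqrt2$ over unit vectors $a$, except with probability $0.02$. Their squared ratio is the Rayleigh quotient of $B'$, which proves the claim.

**5. Conclusion.** This event depends only on the revealed information. On it, the algorithm must estimate $\dim E$ in a space of dimension $2s$, using passes of noise ratio at most $2$. Theorem 3.3 applies with $V(2s,s,2)=s/2$. The MSE averaged over $T$ is therefore at least
$$\frac12\cdot\frac38\cdot\frac{h^2}4\ \ge\ \frac{cn}{m\log\rho}.\qquad∎$$
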